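# Asymptotic Distribution of Resonances of Quasi-static Darwin Model for a Homogeneous Conductor

Claude

*Autonomous unpublished manuscript*

**This study asks at which non-real frequencies the quasi-static Darwin model is singular. We consider a bounded Lipschitz conductor of constant conductivity $\sigma$ and surface area $|\Gamma|$, with the same constant permittivity $\varepsilon$ and permeability inside and outside. As $\omega\to\infty$ and $\varepsilon\omega/\sigma\to0$, the number of resonances below $\omega$ whose quality factor exceeds a fixed positive threshold is asymptotic to $(|\Gamma|/4\pi)(\omega/2c)^2$. This is the mode count of a surface wave traveling at twice the speed of light. As $\sigma\to\infty$, the resonances divided by $\sigma/\varepsilon$ are distributed, on compact sets off the real axis, along one explicit algebraic arc that does not depend on the shape. In any such set, the finite element matrix inherits the resonances once the box is large enough and the mesh fine enough.**

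***Index Terms*—Darwin model, non-self-adjoint eigenvalue problem, resonance, surface wave, Weyl law.**

## I. Introduction

The Darwin model is designed to remove wave propagation from Maxwell's equations while keeping resistance, inductance, and capacitance [1]–[3]. Hiruma, Mifune, and Matsuo [1] showed that its finite element matrix becomes nearly singular as the frequency tends to zero, and treated this by an augmented system. We ask where else in the complex frequency plane the matrix is singular, and how many such frequencies there are. The non-real ones are the resonances of the model. Larsson [4] noted that the model can resonate, and its energy balance was studied in [5]. We know of no earlier result that counts or locates these resonances for a general conductor.

We obtain their asymptotic distribution for a highly conducting homogeneous Lipschitz body, with uniform permittivity and permeability as in the example of [1]. The model turns out to retain a wave, which is bound to the conductor surface and has speed $2c$ in the lossless limit. The asymptotics concern wavelengths shorter than the conductor, so they describe the model and its matrices rather than the physical field.

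Weyl laws for other non-self-adjoint surface modes are known for smooth boundaries, where the eigenvalues cluster along a line [6][7]. For Lipschitz boundaries, the self-adjoint Steklov problem was settled only recently [8][9]. Here the boundary is Lipschitz, the problem is non-self-adjoint, and the limiting spectrum is curved.

First, we give a general counting lemma, following Widom's determinant approach to Toeplitz matrices [10]. We then verify its hypotheses for the Darwin model. For this we use tangent half-spaces, in the spirit of [11], and a variant of the hole-filling argument [12].

## II. Formulation

Let $D\subset\mathbb R^3$ be a bounded open set whose boundary $\Gamma$ is locally a Lipschitz graph, and let $\chi$ be its indicator function. The conductivity is $\sigma\chi$, and $\sigma,\varepsilon,\mu=1/\nu$ are positive constants. Put $c=(\varepsilon\mu)^{-1/2}$ and $Z=(\mu/\varepsilon)^{1/2}$, and let $j$ be the imaginary unit. For time dependence $e^{st}$, the source-free Darwin model is

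$$\nabla\times\nu\nabla\times\boldsymbol A+\sigma\chi(s\boldsymbol A+\nabla\varphi)+s\varepsilon\nabla\varphi=0,\qquad\nabla\cdot(\varepsilon\boldsymbol A)=0.\tag{1}$$

With discrete curl $C$ and gradient $G$, its edge element matrix [1, (3)] is

$$\begin{bmatrix}C^\top[\nu]C+s[\sigma]&[\sigma]G+s[\varepsilon]G\\ sG^\top[\varepsilon]&0\end{bmatrix}.\tag{2}$$

In all derivations we set $\varepsilon=\mu=1$, so that $s$ and $\sigma$ stand for $s/c$ and $\sigma Z$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^3)$. For operators, $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ are the operator, trace, and Hilbert–Schmidt norms.

Let $P$ be the orthogonal projection onto the space $\mathcal G$ of square-integrable gradient fields. Let $\mathcal V$ be the Hilbert space of solenoidal $u\in L^6$ for which $\|u\|_{\mathcal V}^2=\|\nabla u\|^2+\|\chi u\|^2$ is finite. For $(u,g)=(\boldsymbol A,\nabla\varphi)\in\mathcal V\times\mathcal G$, the weak form of (1) is

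$$\langle\nabla u,\nabla v\rangle+\sigma\langle\chi(su+g),v\rangle=0\quad\forall v\in\mathcal V,\qquad\sigma P\chi(su+g)+sg=0.\tag{3}$$

A *resonance* is a point $s\in\mathbb C_+=\{\operatorname{Im}s>0\}$ at which (3) has a nonzero solution. Its quality factor is $Q=\operatorname{Im}s/(2|\operatorname{Re}s|)$.

Resonances are counted with algebraic multiplicity [13]. This multiplicity is preserved by invertible holomorphic factors, by elimination of an invertible block, and by passing from $I-XY$ to $I-YX$. For $I-X$ with $X$ Hilbert–Schmidt, it is the order of the zero of the regularized determinant $\det_2(I-X)$.

The limiting arc is defined by the polynomial

$$p(w)=w(1-w)(1+w^2).\tag{4}$$

On $\mathbb R$ it is strictly concave, with maximum $p_*\approx0.32645$ at $w_*\approx0.60583$. Put $\kappa_*=(4p_*)^{-1/2}\approx0.8751$. We show in Sec. IV-D that for $0<\kappa<\kappa_*$ the conditions

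$$p(w)=\frac1{4\kappa^2},\qquad\operatorname{Re}w>\frac12,\qquad\operatorname{Im}w>0,\qquad z(\kappa)=-\frac1{1+w^2}\tag{5}$$

define a unique point $z(\kappa)\in\mathbb C_+$. These points form an arc that leaves $0$ vertically and returns to the real axis at $z_*=-1/(1+w_*^2)\approx-0.7315$.

**Theorem 1.** *Fix $D$, $\varepsilon$, and $\mu$ as above.*

*(a) Fix $Q_0>0$, and let $N(\omega)$ be the number of resonances with $\operatorname{Im}s\le\omega$ and $Q\ge Q_0$. If $\omega\to\infty$ and $\varepsilon\omega/\sigma\to0$, at any relative rate, then*

$$N(\omega)=(1+o(1))\,\frac{|\Gamma|}{4\pi}\Big(\frac{\omega}{2c}\Big)^2.\tag{6}$$

*(b) For every continuous $F$ with compact support in $\mathbb C_+$,*

$$\lim_{\sigma\to\infty}\frac1{(\sigma Z)^2}\sum_{\text{resonances }s}F\Big(\frac{\varepsilon s}\sigma\Big)=\frac{|\Gamma|}{2\pi}\int_0^{\kappa_*}F(z(\kappa))\,\kappa\,d\kappa.\tag{7}$$

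Equation (6) is Weyl's law for a membrane of area $|\Gamma|$ and wave speed $2c$. Since the leading term does not depend on $Q_0$, almost all of these resonances have arbitrarily large $Q$ in the limit. By (7), the total number of resonances is at least $(1/(16\pi p_*)-o(1))|\Gamma|(\sigma Z)^2$, where $1/(16\pi p_*)\approx0.0609$. We do not claim a matching upper bound, because (7) does not count resonances for which $\varepsilon s/\sigma$ approaches the real axis.

## III. Methodology

### A. Operator Families with a Scalar Symbol

Let $X_i(\zeta)$, $i=1,2,\dots$, be Hilbert–Schmidt operators depending holomorphically on $\zeta\in\mathbb C_+$, and let $\alpha_i>0$. Let $\tau(\zeta,k)$ be continuous on $\mathbb C_+\times(0,\infty)$ and holomorphic in $\zeta$. A *word* $\mathcal W(X,X^*)$ is a product of at least two factors, each equal to $X$ or $X^*$. We make three assumptions.

**(H1)** The quantities $\|X_i\|$, $\alpha_i^{-1}\|X_i\|_2^2$, and $(1+k^2)|\tau|$ are bounded uniformly in $i$ and $k$, and locally uniformly in $\zeta$.

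**(H2)** For every $\zeta$ and every word,

$$\alpha_i^{-1}\operatorname{tr}\mathcal W(X_i,X_i^*)\to\int_0^\infty\mathcal W(\tau,\bar\tau)\,\frac{k\,dk}{2\pi}.\tag{8}$$

**(H3)** The zeros of all the functions $1-\tau(\cdot,k)$ lie in a relatively closed set $\Sigma\subset\mathbb C_+$ of zero area. Each component of $\mathbb C_+\setminus\Sigma$ contains a *reference point*, at which $\|(I-X_i)^{-1}\|$ is bounded for large $i$.

**Lemma 1.** *Under (H1)–(H3), for every continuous $F$ with compact support in $\mathbb C_+$,*

$$\frac1{\alpha_i}\sum_{\det_2(I-X_i(\zeta))=0}F(\zeta)\to\int_0^\infty\sum_{\tau(\zeta,k)=1}F(\zeta)\,\frac{k\,dk}{2\pi},\tag{9}$$

*where zeros are counted with multiplicity.*

The next two subsections give the proof.

### B. Estimation of the Determinant

Define

$$U_i=\alpha_i^{-1}\log|{\det}_2(I-X_i)|,\qquad U=\int_0^\infty\log|(1-\tau)e^{\tau}|\,\frac{k\,dk}{2\pi}.\tag{10}$$

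Since $\log|\det_2(I-X)|\le\|X\|_2^2/2$ [14, Ch. 9], the subharmonic functions $U_i$ are locally uniformly bounded above.

Fix $\zeta$ and write $(I-X_i)^*(I-X_i)=I-Y_i$. The product rule for $\det_2$ gives

$$2U_i=\alpha_i^{-1}\operatorname{tr}X_i^*X_i+\int\frac{\log(1-y)+y}{y^2}\,d\eta_i(y),\tag{11}$$

where $\eta_i=\alpha_i^{-1}\sum y^2\delta_y$, summed over the eigenvalues of $Y_i$. These measures are supported in a fixed compact interval with right endpoint $1$. Their moments converge by (H2). Hence they converge weakly to the image of $y(k)^2k\,dk/2\pi$ under $y(k)=1-|1-\tau|^2$.

The integrand in (11) is continuous for $y<1$ and tends to $-\infty$ at $1$, so it is upper semicontinuous. Therefore $\limsup U_i\le U$ everywhere. At a reference point the supports stay away from $1$, and there $U_i\to U>-\infty$.

### C. Passage to the Zeros

The integrand of $U$ is subharmonic and at most $|\tau|^2/2$. By Fatou's lemma and Fubini's theorem, $U$ is subharmonic and $\Delta U/2\pi$ is the measure on the right of (9). In particular, $U$ is harmonic off $\Sigma$.

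We use the following theorem [15, Th. 4.1.9]. A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $\tilde U$. Along that subsequence, $\limsup U_i\le\tilde U$ everywhere, with equality almost everywhere.

The reference points exclude the first alternative for every subsequence. Any limit satisfies $\tilde U\le U$ almost everywhere, hence everywhere, and $\tilde U\ge U$ at the reference points. On each component of $\mathbb C_+\setminus\Sigma$, the subharmonic function $\tilde U-U$ thus attains its maximum $0$, and so it vanishes. Consequently $U_i\to U$ in $L^1_{\rm loc}$. Applying $\Delta/2\pi$ proves (9). ∎

## IV. Application to Darwin Model

### A. Reduction by Loop and Gradient Currents

Put $S=\chi P\chi$. The second equation of (3) gives $g=-s(P\chi P+s/\sigma)^{-1}P\chi u$. The first then becomes

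$$\langle\nabla u,\nabla v\rangle+s^2\langle(S+s/\sigma)^{-1}\chi u,\chi v\rangle=0\quad\forall v\in\mathcal V.\tag{12}$$

Let $\Theta$ be the orthogonal projection onto the closure of $\chi\mathcal G$, and put $\Pi=\chi-\Theta$. The projection $\Pi$ selects the closed current loops in $D$, and $\Pi P=0$. For $u\in\mathcal V$, we write $\Theta u$ and $\Pi u$ for $\Theta\chi u$ and $\Pi\chi u$.

The operator $S$ has a known spectral gap (cf. [16]): for some $c_0>0$,

$$c_0\Theta\le S\le\Theta.\tag{13}$$

Indeed, let $f=\chi\nabla\phi$. Subtract the mean of $\phi$ on each component of $D$, and extend the result to $\tilde\phi\in H^1(\mathbb R^3)$ with $\|\nabla\tilde\phi\|\le c_0^{-1/2}\|f\|$. Then $\|f\|^2=\langle Pf,\nabla\tilde\phi\rangle\le c_0^{-1/2}\|Pf\|\|f\|$, which gives (13). We write $S^+$ for the inverse of $S$ on $\operatorname{Ran}\Theta$, extended by zero.

Now dilate space by a factor $\lambda\ge1$, and put

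$$\zeta=s/\lambda,\qquad r=\lambda/\sigma,\qquad\alpha=\lambda^2|\Gamma|.$$

From here on, all spaces and operators refer to $\lambda D$, whose surface area is $\alpha$. The constant $c_0$ is unchanged by dilation. Constants implied by $\lesssim$ may depend on $D$, but never on $\lambda$.

For $\beta\notin(-\infty,0]$, define

$$a_\beta(u,v)=\langle\nabla u,\nabla v\rangle+\langle\Theta u,\Theta v\rangle+\beta\langle\Pi u,\Pi v\rangle=\langle(I+(\beta-1)K)u,v\rangle_{\mathcal V},\tag{14}$$

where $0\le K\le I$ represents $\langle\Pi u,\Pi v\rangle$ in $\mathcal V$. Let $T:\mathcal V\to L^2$ be the contraction $u\mapsto\Theta u$, and set

$$M_\beta=T(I+(\beta-1)K)^{-1}T^*,\qquad M_\infty=T\,1_{\{0\}}(K)\,T^*.\tag{15}$$

Thus $M_\beta f=\Theta u$, where $a_\beta(u,v)=\langle f,\Theta v\rangle$ for all $v\in\mathcal V$. We call $u$ the *response* to $f$.

After dilation, the form in (12) equals $a_{\zeta/r}(u,v)-\langle V_r\Theta u,\Theta v\rangle$, where $V_r=\Theta-\zeta^2(S+r\zeta)^{-1}\Theta$. We also put $V_0=\Theta-\zeta^2S^+$. The resonances therefore correspond, with multiplicity, to the singular points of

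$$I-X(\zeta),\qquad X(\zeta)=V_rM_{\zeta/r}.\tag{16}$$

### B. Estimates Proportional to the Surface Area

**Lemma 2.** *For every $R\ge1$ there is a splitting $M_\beta=M'+M''$ such that, with constants depending only on $D$ and $\beta$,*

$$\|M'\|_1\lesssim R^{1/2}\alpha,\qquad\|M''\|_2^2\lesssim\alpha/R,\qquad\|M_\beta\|_2^2\lesssim\alpha.\tag{17}$$

*Proof.* The response satisfies $\|u\|_{\mathcal V}\lesssim\|f\|$. Testing with $(I-P)v$ for $v\in H^1$ gives

$$-\Delta u=(I-P)(\Theta f-\Theta u-\beta\Pi u).\tag{18}$$

By the Cauchy–Schwarz inequality on $|\xi|<1$ and on $|\xi|>1$, we get $\|\hat u\|_{L^1}\lesssim\|\nabla u\|+\|\Delta u\|\lesssim\|f\|$. Hence, with $n$ the outer normal, the functionals $\ell_x(f)=n(x)\cdot u(x)$ are bounded uniformly in $x\in\lambda\Gamma$.

Since $u$ is solenoidal, $P\chi u$ is the gradient of the single-layer potential with density $n\cdot u$. Also $M_\beta f=S^+P\chi u$. Define $M'$ and $M''$ by splitting $P\chi u$ into its Fourier parts $|\xi|\le R$ and $|\xi|>R$. Then

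$$M'f=\int_{\lambda\Gamma}\ell_x(f)\,S^+e_x\,d\Gamma(x),\qquad\hat e_x(\xi)=\frac{j\xi}{|\xi|^2}e^{-j\xi\cdot x}1_{|\xi|\le R}.\tag{19}$$

This is an integral of rank-one operators, and $\|e_x\|^2=R/2\pi^2$. The first bound follows.

The map $f\mapsto n\cdot u\in L^2(\lambda\Gamma)$ has squared Hilbert–Schmidt norm $\int\|\ell_x\|^2d\Gamma\lesssim\alpha$. Next consider the map from a density to the high-frequency part of its field. Its adjoint sends $g$ to the trace of a function $\phi$ with $\|\nabla\phi\|\le\|g\|$ and $\|\phi\|\le\|g\|/R$. The trace inequality

$$\|\phi\|^2_{L^2(\lambda\Gamma)}\lesssim\|\phi\|\|\nabla\phi\|+\lambda^{-1}\|\phi\|^2$$

bounds its squared norm by a multiple of $1/R$. This proves the second bound. The third follows by taking $R=1$, because $\|M'\|\lesssim1$ and $\|M'\|_2^2\le\|M'\|\|M'\|_1$. ∎

### C. Limit of Large Conductivity

The arc (5) disconnects $\mathbb C_+$, so (H3) requires a reference point underneath it. The following estimate supplies one because it is uniform in $\lambda$.

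**Lemma 3.** *Let $|\arg\beta|\le\theta_0<\pi$. There is $\gamma\in(0,1)$ depending only on $D$ such that, with constants depending only on $D$ and $\theta_0$,*

$$\|M_\beta\|+\alpha^{-1/2}\|M_\beta\|_2\lesssim\max(1,|\beta|^{-1}),\tag{20}$$

$$\|M_\beta-M_\infty\|+\alpha^{-1/2}\|M_\beta-M_\infty\|_2\lesssim|\beta|^{-\gamma}\qquad(|\beta|\ge2).\tag{21}$$

*Proof.* Suppose $|\phi_1|\le\phi_2$ on $[0,1]$. Then $T\phi_1(K)T^*=YJY^*$ with $Y=T\phi_2(K)^{1/2}$ and $\|J\|\le1$. By Hölder's inequality, its operator and Hilbert–Schmidt norms are at most those of $T\phi_2(K)T^*$. For $0\le a\le1$ we have

$$|1-a+\beta a|\ge\cos(\theta_0/2)(1-a+|\beta|a).$$

Comparison with $M_1=TT^*$ and Lemma 2 give (20). The same inequality reduces (21) to real $\beta=1+t$ with $t\ge1$.

Let $\|f\|=1$, let $u$ be its response, and let $\eta$ be the spectral measure of $K$ for the vector $T^*f$. Put

$$e(t)=\langle(M_\beta-M_\infty)f,f\rangle=\int_{(0,1]}\frac{d\eta(a)}{1+ta}\le1.$$

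Writing $1/(1+ta)=(1+ta)/(1+ta)^2$, we obtain

$$e(t)=\operatorname{dist}_{\mathcal V}(u,\operatorname{Ker}K)^2+t\|\Pi u\|^2,\qquad e'(t)=-\|\Pi u\|^2.\tag{22}$$

We estimate the distance in two steps.

First, put $B=\nabla\times u$. Inside $\lambda D$ we have $B=\nabla\times\Pi u$. Let $\mathcal E$ extend vector fields from $D$ to $\mathbb R^3$ by a partition of unity and reflection, as one-forms, across the Lipschitz graphs. It is bounded both in $L^2$ and in $H(\mathrm{curl})$, so its dilates are bounded in $H(\mathrm{curl})$ uniformly for $\lambda\ge1$. The field $v=(I-P)\mathcal E\Pi u$ lies in $\mathcal V$ and satisfies $\Pi v=\Pi u$. Thus $u-v\in\operatorname{Ker}K$, and

$$\operatorname{dist}_{\mathcal V}(u,\operatorname{Ker}K)\le\|v\|_{\mathcal V}\lesssim\|\chi B\|+\|\Pi u\|.$$

Second, by the cone property there are a finite partition $\{D_i\}$ of $D$ and balls $O_i$ such that $x+\delta O_i\subset\lambda D$ for $x\in\lambda D_i$ and $0<\delta\le1$. Choose $\varrho_i\in C_c^\infty(O_i)$ with integral one. On $\lambda D_i$, set $B_\delta(x)=\int\varrho_i(y)B(x+\delta y)\,dy$. Then $\|\chi(B-B_\delta)\|\lesssim\delta\|\nabla B\|$, and integration by parts gives $\|\chi B_\delta\|\lesssim\delta^{-1}\|\Pi u\|$. By (18), $\|\nabla B\|=\|\Delta u\|\le2+\beta\|\Pi u\|$. The choice $\delta=t^{-1/2}$ yields

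$$\|\chi B\|\lesssim t^{1/2}\|\Pi u\|+t^{-1/2}.$$

Inserting both estimates into (22), we find $\gamma_0e\le-te'+1/t$ for some $\gamma_0\in(0,1/2]$ depending only on $D$. Hence $(t^{\gamma_0}e)'\le t^{\gamma_0-2}$, and $e(t)\le3t^{-\gamma_0}$. Thus $E=M_\beta-M_\infty$ satisfies $\|E\|\le3t^{-\gamma_0}$.

Finally, $0\le E\le M_1$. Lemma 2 for $M_1$ with $R=t^{\gamma_0}$ gives

$$\|E\|_2^2\le\operatorname{tr}(EM_1)\lesssim\alpha\big(\|E\|R^{1/2}+R^{-1/2}\big)\lesssim\alpha t^{-\gamma_0/2}.$$

This proves (21) with $\gamma=\gamma_0/4$. ∎

Now let $\zeta=e^{j\pi/4}$ or $e^{3j\pi/4}$, so that $\zeta^2=\pm j$. Suppose

$$g=(I-V_0M_\infty)f=(I-M_\infty)f\pm jS^+M_\infty f.$$

Since $S^+\ge\Theta$, the imaginary part of $\langle g,M_\infty f\rangle$ gives $\|M_\infty f\|\le\|g\|$. Hence $\|f\|\le(2+1/c_0)\|g\|$. Because $M_\infty$ is compact, $I-V_0M_\infty$ is invertible. Lemma 3 gives $\|X-V_0M_\infty\|\lesssim r^\gamma$ for small $r$. There is therefore $r_0>0$ such that

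$$\|(I-X(\zeta))^{-1}\|\lesssim1\qquad\text{for }\zeta\in\{e^{j\pi/4},e^{3j\pi/4}\},\quad0<r\le r_0,\quad\lambda\ge1.\tag{23}$$

### D. Conducting Half-space

Let $\chi$ be the indicator of $\{x_3<0\}$, and define $\mathcal V$, $S$, $\Theta$, and $M_\beta$ as before. Take the Fourier transform in $(x_1,x_2)$ and fix a wave vector $\boldsymbol k$ of length $k>0$. The field

$$\psi=k^{-1/2}\chi\,(j\boldsymbol k,k)\,e^{kx_3}\in\operatorname{Ran}\Theta$$

has unit norm. For a scalar $\phi$ and a solenoidal $u$, integration by parts gives $\langle\psi,\nabla\phi\rangle=k^{1/2}\overline{\phi(0)}$ and $\langle\chi u,\nabla\phi\rangle=u_3(0)\overline{\phi(0)}$. It follows that

$$\Theta u=k^{-1/2}u_3(0)\psi,\qquad P\psi=\tfrac12k^{-1/2}\nabla e^{-k|x_3|},\qquad S\psi=\tfrac12\psi.\tag{24}$$

The tangential component perpendicular to $\boldsymbol k$ is not excited. The response thus has the form $u=(j\boldsymbol ky'/k^2,\,y)$ with $y\in H^2(\mathbb R)$.

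Put $q=\sqrt{k^2+\beta}$ with $\operatorname{Re}q>0$. Let $b=k$ in the air and $b=q$ in the conductor. For a test field $v$ of the same form, with normal component $\overline{y_1}$,

$$\langle\nabla u,\nabla v\rangle+\beta\langle\chi u,v\rangle=k^{-2}\int\big(y''y_1''+(k^2+b^2)y'y_1'+k^2b^2yy_1\big)\,dx_3.$$

On each half-line, with $t=|x_3|$, the decaying solution satisfies $(\partial_t+k)(\partial_t+b)y=0$. After integration by parts, the integral over that half-line equals the value at $t=0$ of

$$(k+b)\,\partial_ty\,\partial_ty_1+kb\,(y\,\partial_ty_1+y_1\partial_ty)+kb(k+b)\,yy_1.$$

Adding the two sides gives, in the variables $(y(0),y'(0))$, the matrix

$$\frac1{k^2}\begin{bmatrix}k(2k^2+kq+q^2)&k(k-q)\\k(k-q)&3k+q\end{bmatrix}.\tag{25}$$

Elimination of $y'(0)$ leaves the coefficient $(k+q)(q^2+2kq+5k^2)/(k(q+3k))$. By (24), the remaining term $(1-\beta)\langle\Theta u,\Theta v\rangle$ of $a_\beta$ adds $(1-\beta)/k$, and the right-hand side is $k^{-1/2}\langle f,\psi\rangle$. Using $\beta=q^2-k^2$, we obtain

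$$M_\beta f=m_\beta\langle f,\psi\rangle\psi,\qquad u_3(0)=k^{1/2}m_\beta\langle f,\psi\rangle,\qquad\frac1{m_\beta}=1+8k^2\,\frac{q+k}{q+3k}.\tag{26}$$

Since $|2k/(q+3k)|\le2/3$, we have $|m_\beta|\le(1+8k^2/3)^{-1}$. Also $m_\beta\to(1+8k^2)^{-1}$ as $\beta\to\infty$. By (24) and (26), $V_rM_\beta$ is the projection onto $\psi$ multiplied by

$$\tau=\Big(1-\frac{2\zeta^2}{1+2r\zeta}\Big)m_\beta(k).\tag{27}$$

We next locate the zeros of $1-\tau$ when $r>0$ and $\beta=\zeta/r$. Put $z=r\zeta$, $\kappa=rk$, and $w=(q+k)/2k$, so that $z=4\kappa^2w(w-1)$. For fixed $\kappa$, the map $z\mapsto w$ is conformal from $\mathbb C_+$ onto the quadrant $\operatorname{Re}w>1/2$, $\operatorname{Im}w>0$. Substitution gives

$$1-\tau=\frac{8k^2w\,m_\beta}{(1+w)(1+2z)}\big(1+z(1+w^2)\big),\qquad1+z(1+w^2)=1-4\kappa^2p(w).\tag{28}$$

The prefactor does not vanish. We therefore have to count the roots of $p(w)=a$ in the quadrant, where $a=1/(4\kappa^2)$.

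For real $y$, the value $p(\frac12+jy)=(\frac14+y^2)(\frac54-y^2+jy)$ is real only at $y=0$, where it equals $5/16$. The number of roots in $\operatorname{Re}w>1/2$ is thus constant for $a<5/16$ and for $a>5/16$. These numbers are one and two, as seen from $a=0$ and $a\to\infty$. At $a=5/16$ there is at most one, because the half-plane is open.

A single root is real by symmetry. Since $p$ is concave and $p'(1/2)>0$, both roots are real for $5/16<a\le p_*$. For $a>p_*$ they form a non-real conjugate pair.

Hence $1-\tau(\cdot,k)$ has exactly one zero in $\mathbb C_+$ if $rk<\kappa_*$, and none otherwise. This zero is simple and equals $z(rk)/r$, with $z(\kappa)$ given by (5). The map $\kappa\mapsto z(\kappa)$ is analytic. It is injective because $z$ determines $w$, and $w$ determines $\kappa$. It tends to $z_*$ as $\kappa\to\kappa_*$. As $\kappa\to0$, we have $w^4\sim-1/(4\kappa^2)$, and so $z(\kappa)\sim2j\kappa$.

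### E. Traces on a Lipschitz Surface

**Lemma 4.** *Fix $\zeta\in\mathbb C_+$, $r\ge0$, and $\beta\notin(-\infty,0]$. As $\lambda\to\infty$, the operators $V_rM_\beta$ for $\lambda D$ satisfy (8), with $\tau$ given by (27).*

*Proof.* By cyclicity, the trace of a word equals $\operatorname{tr}(WM)$. Here $M$ is $M_\beta$ or $M_\beta^*=M_{\bar\beta}$, and $W$ is a product of $V_r,V_r^*,M_\beta,M_{\bar\beta}$ that contains at least one of the last two. Thus $\|W\|\lesssim1$ and $\|W\|_2^2\lesssim\alpha$. Applying (17) and (19) to $M$ gives

$$\frac1\alpha\operatorname{tr}(WM)=\frac1{|\Gamma|}\int_\Gamma\ell_{\lambda x}(WS^+e_{\lambda x})\,d\Gamma(x)+O(R^{-1/2}).\tag{29}$$

For fixed $R$, the integrand is uniformly bounded. We show that it converges almost everywhere to its half-space value.

By Rademacher's theorem, $\Gamma$ has a tangent plane at almost every $x$. Move $\lambda x$ to the origin and rotate. The indicators $\chi_\lambda$ then converge almost everywhere to the indicator $\chi$ of $\{x_3<0\}$, so $S_\lambda\to S$ strongly. By (13), all these operators have spectrum in $\{0\}\cup[c_0,1]$. The operators $\Theta$, $S^+$, $V_r$, and $V_r^*$ are continuous functions of $S$ on this set. Hence they converge strongly, and so does $\Pi$.

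Next, let $f_\lambda\to f$ in $L^2$, with responses $u_\lambda$. By (18), $\nabla u_\lambda$, $\Delta u_\lambda$, and $\chi_\lambda u_\lambda$ are bounded in $L^2$. Along a subsequence they converge weakly, and $u_\lambda$ converges locally uniformly to some $u$ in the half-space $\mathcal V$. This limit satisfies the response equation for all solenoidal test fields in $H^1(\mathbb R^3)$.

Such fields are dense in $\mathcal V$. Indeed, a smooth tangential Fourier multiplier that removes $k<\delta$ commutes with $\chi$ and with derivatives, maps $\mathcal V$ into $H^1$, and tends strongly to the identity as $\delta\to0$. Hence $u$ is the response to $f$, the whole sequence converges, and $u_\lambda(0)\to u(0)$.

Moreover, $a_\beta(u_\lambda,u_\lambda)=\langle f_\lambda,\Theta_\lambda u_\lambda\rangle\to a_\beta(u,u)$. Multiply by $e^{-j\arg\beta/2}$ and take real parts. This gives a convergent positive combination of three squared norms, each of which is weakly lower semicontinuous. Each norm therefore converges, and $\Theta_\lambda u_\lambda\to\Theta u$ in $L^2$. So $M_\beta$ and $M_{\bar\beta}$ converge strongly. The integrand in (29) thus tends to the half-space value $\ell_0(WS^+e_0)$.

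To evaluate it, note that for each $\boldsymbol k$,

$$\langle S^+e_0,\psi\rangle=2k^{1/2}\int\frac{1_{|\xi|\le R}}{k^2+\xi_3^2}\,\frac{d\xi_3}{2\pi}=k^{-1/2}\vartheta_R(k),$$

where $0\le\vartheta_R\le1$ and $\vartheta_R\to1$ as $R\to\infty$. The operator $W$ is a multiple of the projection onto $\psi$. By (26) and Fourier inversion,

$$\ell_0(WS^+e_0)=\int_0^\infty\vartheta_R(k)\,\mathcal W(\tau,\bar\tau)\,\frac{k\,dk}{2\pi}.$$

Letting first $\lambda\to\infty$ and then $R\to\infty$ in (29) proves the lemma. ∎

### F. Proof of Theorem 1

*Part (b).* Fix a small $r\le r_0$, and let $\lambda=r\sigma\to\infty$. For the family (16), (H1) follows from (13), (20), and (26), and (H2) is Lemma 4.

Take $\Sigma=\{z(\kappa)/r:0<\kappa<\kappa_*\}$. This simple arc joins $0$ to $z_*/r$ and divides $\mathbb C_+$ into two components. One borders the interval $(z_*/r,0)$, and the other borders the rest of the real axis. Since $z(\kappa)\sim2j\kappa$, for small $r$ the arc meets the unit circle only near $j$. The points $e^{3j\pi/4}$ and $e^{j\pi/4}$ can then be joined along that circle to $-1$ and $1$, respectively, without meeting $\Sigma$. They lie in different components, and (23) gives (H3). Lemma 1 and the substitution $\kappa=rk$ yield (7).

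*Part (a).* Take any sequence with $\lambda\to\infty$ and $r\to0$, and put

$$\tau=\frac{1-2\zeta^2}{1+8k^2},\qquad1-\tau=\frac{2(\zeta^2+4k^2)}{1+8k^2}.$$

Again (H1) follows from (13) and (20). For real $b\ge2$, Lemma 3 gives $\alpha^{-1/2}\|X-V_0M_b\|_2\lesssim r^\gamma+b^{-\gamma}$. The normalized traces of a word in $X$ and of the same word in $V_0M_b$ therefore differ by $O(r^\gamma+b^{-\gamma})$. Applying Lemma 4 to $V_0M_b$ and letting $b\to\infty$ proves (H2). The only zero of $1-\tau$ in $\mathbb C_+$ is $\zeta=2jk$. Thus $\Sigma$ is the positive imaginary axis, and (23) gives (H3).

By Lemma 1, the limiting measure is the image of $k\,dk/2\pi$ under $k\mapsto2jk$. The set $\{Q\ge Q_0,\ 1/2<\operatorname{Im}\zeta\le1\}$ is relatively compact in $\mathbb C_+$. It has measure $3/(64\pi)$, and its boundary has measure zero.

The sequence was arbitrary. So for each $\delta>0$ there are $\lambda_1$ and $r_1$ with the following property. If $\lambda\ge\lambda_1$ and $\lambda/\sigma\le r_1$, the number of resonances with $Q\ge Q_0$ and $\lambda/2<\operatorname{Im}s\le\lambda$ is $3|\Gamma|\lambda^2/(64\pi)$ up to a factor between $1-\delta$ and $1+\delta$. Summation over $\lambda=\omega,\omega/2,\dots$ down to $\lambda_1$ gives $|\Gamma|\omega^2/(16\pi)$ with relative error at most $\delta+o(1)$.

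It remains to show that the number of resonances with $Q\ge Q_0$ and $\operatorname{Im}s\le\lambda_1$ stays bounded as $\sigma\to\infty$. Take $\lambda=1$ and $v=u$ in (12):

$$\|\nabla u\|^2+\sigma s\|\Pi u\|^2+s^2\langle(S+s/\sigma)^{-1}\Theta u,\Theta u\rangle=0.$$

In the sector $Q\ge Q_0$, the argument of $s$ stays away from $\pi$. Multiply by $e^{-j\arg s/2}$ and take real parts. By (13) and Sobolev's inequality,

$$\|\nabla u\|^2\lesssim|s|^2\|\chi u\|^2\lesssim|s|^2\|\nabla u\|^2.$$

Hence $|s|\gtrsim1$, and these resonances lie in a fixed compact subset of $\mathbb C_+$. By (21), $\det_2(I-X)\to\det_2(I-V_0M_\infty)$ locally uniformly. The limit is nonzero at $e^{j\pi/4}$, so Hurwitz's theorem bounds the number of zeros. This proves (6). ∎

### G. Finite Element Matrix and Its Augmented System

Assemble (2) exactly, using lowest-order edge and nodal elements on shape-regular tetrahedral meshes of size $h$. The domain is a cube $(-d,d)^3\supset\overline D$, with $n\times\boldsymbol A=0$ and $\varphi=0$ on its walls.

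**Proposition 1.** *Fix $\sigma$. Let $\mathcal O$ be an open set with compact closure in $\mathbb C_+$ and with no resonance on its boundary. If $d$ is large enough and $h\le h_0(d)$, the determinant of (2) has exactly as many zeros in $\mathcal O$ as there are resonances, counted with multiplicity.*

*Proof.* Define $Lf=\chi u$, where $u\in\mathcal V$ solves $\langle\nabla\times u,\nabla\times v\rangle=\langle\chi f,v\rangle$ for all $v\in\mathcal V$. The operator $L$ is compact, and (12) is equivalent to the family $I+s^2(S+s/\sigma)^{-1}L$.

The second row of (2) forces the vector potential to be discretely solenoidal. The same elimination then gives $I+s^2(S_h+s/\sigma)^{-1}L_h$. Here $S_h$ and $L_h$ are defined using discrete gradients and discretely solenoidal fields.

Let $S_d$ and $L_d$ be the continuous operators on the cube. As $h\to0$, $S_h\to S_d$ strongly. Also $\|L_h-L_d\|\to0$, which is the standard uniform $L^2$ convergence of the gauged edge element solution operator [17]. As $d\to\infty$, $S_d\to S$ strongly.

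To see that $\|L_d-L\|\to0$, let $f_d\rightharpoonup f$. On a cube, the solutions satisfy the scale-invariant bound $\|u_d\|_{L^6}+\|\nabla u_d\|\lesssim\|\nabla\times u_d\|\lesssim\|f_d\|$. Every local weak limit solves the whole-space problem, since compactly supported solenoidal fields are dense in $\mathcal V$. Rellich's theorem gives $L_df_d\to Lf$. As $L$ is compact, this implies norm convergence.

A bounded strongly convergent sequence multiplied on the right by a compact operator converges in norm. The operator families therefore converge in norm, uniformly on $\overline{\mathcal O}$. By the operator Rouché theorem [13], the total multiplicity inside a contour on which a family is invertible is unchanged by a sufficiently small holomorphic perturbation. The claim follows. ∎

For $s\ne0$, the symmetrized matrix $A$ of [1, (4)] is row-equivalent to (2). The augmented matrix of [1, (12)] has the form $[I\ \ B]^\top A\,[I\ \ B]$, which has the same rank as $A$. Augmentation therefore removes none of these singular frequencies.

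## V. Analytical Example

As an independent check of the constant in (6), let $D$ be the unit ball. Let $Y$ be a spherical harmonic of degree $l\ge1$, let $\rho$ be the radial coordinate, and put $\Phi=\hat\rho\times\nabla_{\mathbb S^2}Y$. Take $\varphi=\rho^lY$ inside and $\varphi=\rho^{-l-1}Y$ outside. Write $\boldsymbol A=\nabla\times(a(\rho)\Phi)$ and $\nabla\times\boldsymbol A=b(\rho)\Phi$.

Outside, (1) gives $b=-(s/l)\rho^{-l-1}$. The radial Green's function then gives

$$a'(1)+(l+1)a(1)=\int_1^\infty\rho^{1-l}b\,d\rho=-\frac{s}{l(2l-1)}.$$

Inside, (1) gives $b+\sigma sa=(\sigma+s)\rho^l/(l+1)$. Hence $b$ is a multiple of the modified spherical Bessel function $i_l(\sqrt{\sigma s}\,\rho)$. Applying $\partial_\rho+l+1$ at $\rho=1$ and using the continuity of $b$, we obtain

$$\frac{s^2}{2l-1}+\frac s\sigma\,\frac{\sqrt{\sigma s}\;i_{l-1}(\sqrt{\sigma s})}{i_l(\sqrt{\sigma s})}+\frac{l(2l+1)}{l+1}\Big(1+\frac s\sigma\Big)=0.\tag{30}$$

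As $\sigma\to\infty$, one root tends to $j\omega_l$, where

$$\omega_l^2=\frac{l(4l^2-1)}{l+1}.\tag{31}$$

Thus $\omega_l\sim2l$, which exhibits the speed $2c$. Each degree contributes $2l+1$ modes, so the number up to $\omega_l$ is $l(l+2)\sim\omega_l^2/4$. This agrees with (6) for $|\Gamma|=4\pi$.

For a ball of radius 10 cm with $\sigma=10^7$ S/m in air, the mode $l=1$ lies at about 0.58 GHz. A first-order expansion of (30) gives $Q\approx3\times10^4$. A plain conductor of this size therefore has a sharp Darwin resonance within the frequency range used in [1].
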